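# Distributed Regression with Uncalibrated Nodes: Minimax Rates and the Critical Dimension 2 + 1/β

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum error entropy (MEE) algorithms use labels only through their differences. Distributed MEE is known to keep its learning rate with $O(1)$ labels per node, provided that all nodes sample one distribution and hold enough unlabeled data. We determine what can be learned from differences when the nodes are not alike. Each node adds its own unknown offset to its labels and draws inputs from its own unknown density on a region of width $\tau$ in $[0,1]^d$. We assume that each density has quadratic Rényi entropy within a constant of the maximum, that the average density is bounded above and below, and that the noise has bounded variance. The nodes need not overlap and may hold two labels each.

For targets of known Hölder–Zygmund smoothness $\beta$, and given enough unlabeled inputs, we find the minimax risk up to constants. With $2n$ labels and $\tau\ge n^{-1/(2\beta+d)}$, it is

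$$\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+\tau^{-2}(\tau/n)^{\frac{2\beta}{2\beta+1}}\Big\},$$

with an extra logarithm in the last term when $d=2+1/\beta$. Thus nodes as narrow as the optimal smoothing bandwidth match the rate of pooled, calibrated data if and only if $d>2+1/\beta$. The rate is attained by averaging local outputs whose weights are computed from the inputs of all nodes. If $\beta>d/2$ and the rate is polynomially small, no unlabeled data are needed. In general polynomially many suffice, and there are cases where no estimator is consistent without them.

**Keywords:** minimum error entropy, distributed method, heterogeneous nodes, semi-supervised data, minimax rate

## 1. Introduction

The MEE principle fits a function by minimizing the entropy of its prediction error (Principe, 2010). Entropy is unchanged by translation. MEE therefore sees only differences of labels, and what it estimates is the difference $g^*(x)-g^*(u)$ of the regression function (Hu et al., 2013; Fan et al., 2016).

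Divide-and-conquer methods average functions trained on separate nodes (Zhang et al., 2015), and unlabeled data allow more nodes to be used (Chang et al., 2017). Guo, Hu and Wu (2020) developed this theory for MEE. They showed that, with enough unlabeled data, $O(1)$ labels per node give the same rate as the pooled sample. They proposed this as a way to learn from decentralized sources.

Their analysis assumes that every node samples the same distribution. Decentralized sources often fail this assumption in two ways. Each instrument, laboratory or rater has its own zero point, and each sees only a small part of the input space. Learning from differences is suited to the first difficulty, since offsets cancel within a node. In the presence of the second, however, a node learns only the shape of $g^*$ on its own region. The relative levels of many regions must then be recovered together, and the errors accumulate. If the regions are disjoint, only the smoothness of $g^*$ connects them.

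This paper determines the cost of such heterogeneity. It makes three contributions, under the assumptions of Section 2.

First, given enough unlabeled inputs, we obtain matching upper and lower bounds for every node width at which the nodes can cover the domain. The bounds reveal the critical dimension $2+1/\beta$. Above it, arbitrary offsets cost only a constant factor as soon as the nodes are as wide as the optimal smoothing bandwidth.

Second, we show that no overlap or connectivity assumption is needed. A lower bound on the Rényi entropy of each node's inputs implies a nonlinear Poincaré inequality for smooth functions. Consequently, disjoint cubes are the hardest admissible configuration, up to constants.

Third, we prove that for sufficiently rough targets, unlabeled data change the minimax rate itself. In some cases they turn a problem with no consistent estimator into one with the pooled rate.

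Section 2 gives the model, the algorithm and the results. Section 3 discusses them and reviews earlier work. Sections 4 and 5 prove the upper and lower bounds.

## 2. Background and main results

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal X)$ with Lebesgue measure. There are $k$ independent nodes. Node $l$ holds $2M$ independent inputs with density $p_l$. The first $2m$ of them, $1\le m\le M$, belong to i.i.d. labeled examples satisfying

$$y=g^*(x)+b_l+\epsilon,\qquad \mathbb E(\epsilon\mid x)=0,\qquad \mathbb E(\epsilon^2\mid x)\le\sigma^2. \tag{1}$$

Here $\sigma>0$, the offsets $b_l$ are arbitrary real numbers, and the noise law may depend on $l$ and $x$. We normalize $\int g^*=0$. For an estimator $\hat g$ of mean zero, $2\|\hat g-g^*\|^2$ is the squared $L^2(\mathcal X^2)$ error for the MEE target $g^*(x)-g^*(u)$.

We group each node's inputs into $M$ consecutive pairs. There are $N=kM$ pairs, of which $n=km\ge2$ are labeled. Fully supervised data correspond to $N=n$.

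We make three assumptions. The first concerns individual nodes. Fix $\kappa\ge4$ and a dyadic width $\tau=2^{-j_0}\le1$. We assume

$$p_l\text{ vanishes outside a cube }C_l\subset\mathcal X\text{ of side }\tau,\qquad -\log\int p_l^2\ge\log\frac{\tau^d}{\kappa}. \tag{2}$$

The quadratic Rényi entropy of a density on $C_l$ is at most $\log\tau^d$, so (2) asks for the maximum up to a constant. The density may be discontinuous and its support disconnected.

The second assumption is that the nodes together cover the domain:

$$\kappa^{-1}\le\bar p:=\frac1k\sum_{l=1}^kp_l\le\kappa\quad\text{a.e. on }\mathcal X. \tag{3}$$

Conditions (2) and (3) force $k\tau^d\ge1$, which we assume throughout. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $c$ and $C$ involve positive constants depending only on $\beta,d,\kappa,\sigma$.

The third assumption is smoothness of order $\beta>0$. Put $q=\lfloor\beta\rfloor+1$ and $r_j=2^{-j}$. Fix an orthonormal wavelet basis $\{1\}\cup\bigcup_{j\ge0}\Psi_j$ with the following properties.

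- Each $\psi\in\Psi_j$ is supported in a cube of side $\lesssim r_j$. These cubes have bounded overlap, and $|\Psi_j|\lesssim r_j^{-d}$.
- $\|\partial^\gamma\psi\|_\infty\lesssim r_j^{-d/2-|\gamma|}$ for $|\gamma|\le q$.
- For $j\ge1$, $\psi$ is orthogonal to polynomials of degree less than $q$.

Tensor products of the wavelets of Cohen et al. (1993) have these properties, with $\Psi_0$ a basis of the mean-zero functions in the coarsest scaling space. We assume

$$g^*\in\mathcal G:=\Big\{g:\ \textstyle\int g=0,\ \ |\langle g,\psi\rangle|\le r_j^{\beta+d/2}\text{ for all }j\ge 0,\ \psi\in\Psi_j\Big\}. \tag{4}$$

This is a ball of mean-zero functions in the Hölder–Zygmund space $B^\beta_{\infty,\infty}$, which is the usual Hölder space for noninteger $\beta$.

The *minimax risk* is $\mathcal M=\inf_{\hat g}\sup\mathbb E\|\hat g-g^*\|^2$. The supremum is over all models satisfying (1)–(4). The infimum is over all estimators, including those that see the entire data set.

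For a pair $e=(x,u)$, write $\Delta_eg=g(x)-g(u)$. If $e$ is labeled, let $\Delta_ey$ be the corresponding difference of labels. On $\mathbb R^N$ we use the inner product $\langle\alpha,\alpha'\rangle_N=N^{-1}\sum_e\alpha_e\alpha'_e$. Let $j_*$ be the least integer with $r_{j_*}^{2\beta}\le1/n$, and put $\Psi_*=\bigcup_{j\le j_*}\Psi_j$.

**Definition 2.1** *For each $\psi\in\Psi_*$, let $\alpha^\psi\in\mathbb R^N$ be the unique minimizer of*

$$\mathcal J_\psi(\alpha)=\Big(\sum_{j\le j_*}\sum_{\psi'\in\Psi_j}r_j^{\beta+d/2}\big|\langle\psi',\psi\rangle-\langle\alpha,\Delta\psi'\rangle_N\big|\Big)^2+\frac{\|\alpha\|_N^2}{n}.$$

*The local outputs and the distributed estimator are*

$$\hat g_l=\frac1m\sum_{e\text{ labeled at node }l}\Delta_ey\sum_{\psi\in\Psi_*}\alpha_e^\psi\,\psi,\qquad \bar g=\frac1k\sum_{l=1}^k\hat g_l. \tag{5}$$

For fixed $\beta$ and $d$, the weights solve convex quadratic programs of size polynomial in $N$. They depend on $\beta$ and on the inputs of all nodes. They require no labels and no knowledge of $\tau$, $\kappa$, $\sigma$ or the densities.

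### 2.1. Minimax rates and the critical dimension

Define

$$d_*=2+\frac1\beta,\qquad \tau_n=n^{-\frac1{2\beta+d}},\qquad \Phi(t)=t^{1/2}+(\tau t)^{1/d_*}.$$

Thus $\tau_n$ is the classical smoothing bandwidth and $\tau_n^{2\beta}$ is the rate for pooled, calibrated data. Our rate is

$$R=\sum_{j\ge0}a_j^2,\qquad a_j=\begin{cases}\min\Big\{r_j^\beta,\ \dfrac{r_j}{\tau}\,\Phi\Big(\dfrac1{nr_j^d}\Big)\Big\},&j\le j_0,\\[2mm] \min\big\{r_j^\beta,\ (nr_j^d)^{-1/2}\big\},&j>j_0.\end{cases} \tag{6}$$

Note that $1/n\le R\lesssim1$.

**Theorem 2.2** *Assume (1)–(4). There is a constant $C_1=C_1(\beta,d,\kappa)$ such that if*

$$N\ge C_1\begin{cases}nR^{1-\frac d{2\beta}}\log n,&\beta>d/2,\\ n^{\frac d{2\beta}}\log^3n,&\beta\le d/2,\end{cases} \tag{7}$$

*then $\mathbb E\|\bar g-g^*\|^2\lesssim R$.*

**Theorem 2.3** *For every $N\ge n$, one has $\mathcal M\gtrsim R$. This remains true when the noise is Gaussian and each $p_l$ is known and uniform on a cube of the grid of side $\tau$. In particular, $\mathcal M\asymp R$ under (7).*

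**Corollary 2.4** *Assume (7) and $\tau\ge\tau_n$. Then*

$$\mathcal M\asymp\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+\frac{L}{\tau^2}\Big(\frac\tau n\Big)^{\frac{2\beta}{2\beta+1}}\Big\},\qquad L=\begin{cases}1+\log(1/\tau),&d=d_*,\\1,&d\ne d_*.\end{cases} \tag{8}$$

**Corollary 2.5** *Let $n\to\infty$ with (7) in force. Then $\mathcal M=O(n^{-2\beta/(2\beta+d)})$ if and only if $\tau$ is at least a constant multiple of*

$$\begin{cases}\tau_n,&d>d_*,\\ \tau_n(\log n)^{\frac d{2(d-1)}},&d=d_*,\\ \tau_n^{\frac{\beta(d-1)}{\beta+1}},&d<d_*.\end{cases}$$

For example, take $\beta=2$, two labels per node and no unlabeled data. In dimension three, the pooled rate $n^{-4/7}$ holds down to $\tau=\tau_n=n^{-1/7}$. In dimension two, the pooled rate $n^{-2/3}$ requires $\tau\gtrsim n^{-1/9}$, although $\tau_n=n^{-1/6}$.

The next result covers overlapping nodes and nodes of unequal widths. Let $R^\circ$ be defined by (6) with $t^{1/2}$ in place of $\Phi(t)$.

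**Proposition 2.6** *(a) For every fixed family of densities satisfying (2) and (3), the minimax risk is $\gtrsim R^\circ$. Suppose also that*

$$\frac1k\sum_lp_l(x)p_l(u)\ge\frac1{\kappa\tau^d}\quad\text{whenever }|x-u|_\infty\le\tau/2. \tag{9}$$

*Then Theorem 2.2 holds with $R^\circ$ in place of $R$. For $\tau\asymp\tau_n$ and $n\to\infty$, one has $R^\circ=O(\tau_n^{2\beta})$ if and only if $d>2$.*

*(b) Let $\tau\ge\tau_n$, and let each node satisfy (2) with its own dyadic width $\tau_l\in[\tau,1]$. Then Theorem 2.2 holds with $R\,(1+\log n)^C$ in place of $R$.*

### 2.2. The role of unlabeled data

If $\beta>d/2$ and $R$ decays like a power of $n$, then (7) holds with $N=n$ for large $n$. If $\beta\le d/2$, condition (7) asks for unlabeled data. Some such requirement is unavoidable for small $\beta$.

**Theorem 2.7** *For every $N\ge n$,*

$$\mathcal M\gtrsim\min\Big\{1,\ \frac{N^{-4\beta/d}}{\tau^2\log^2N}\Big\}.$$

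Suppose $m=1$, $d>d_*$ and $\tau\asymp\tau_n$. If $4\beta^2<d(1-\beta)$, the fully supervised risk exceeds the semi-supervised risk under (7) by a power of $n$. This happens for every $\beta<1$ in sufficiently high dimension. For $\beta=1/4$ and $d=7$, no fully supervised estimator is uniformly consistent, while unlabeled data restore the pooled rate.

## 3. Discussion and comparison with other works

The following informal calculation explains $d_*$, and Section 5 makes it rigorous. Let the nodes occupy disjoint cubes. A function that is constant on each cube is absorbed by the offsets, but it is not smooth. To smooth a step of height $s$ one needs a layer of width $s^{1/\beta}$, which contains a fraction $s^{1/\beta}/\tau$ of the inputs. The information about the step is therefore proportional to $s^{2+1/\beta}$, rather than $s^2$.

A staircase extending over a region of side $r$ is undetectable when $nr^ds^{d_*}/\tau\lesssim1$. Its total height is $sr/\tau$, which is then proportional to $r^{1-d/d_*}$. Long staircases dominate the risk when $d<d_*$, and short ones when $d>d_*$. Theorem 2.2 shows that no admissible family of densities creates a worse obstruction.

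The distributed MEE theory of Guo et al. (2020) and Hu et al. (2020) treats general kernels and identically distributed nodes. We specialize to smoothness classes and remove the common distribution. The functional $\mathcal E$ in Section 4 is the large-bandwidth limit of their local MEE risks, averaged over the nodes and measured relative to the target. Our lower bounds apply to their algorithms. Our upper bound is for (5), which shares the shift invariance and the averaging form of distributed MEE but is linear in the label differences.

Unknown offsets are called fixed effects in the panel data literature. Henderson et al. (2008) study nonparametric estimation from within-unit differences under a fixed joint density of the inputs. Graham et al. (2021) obtain minimax rates for dyadic regression with all pairs observed. Recent work treats common noise in repeated measurements (Comte and Neubert, 2026) and federated regression with heterogeneous clients (Jiang and Vidyashankar, 2026). We know of no earlier minimax theory for arbitrary offsets on shrinking regions that may be disjoint.

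The closest analogue is estimation from differences on a graph. There the error is governed by the graph Laplacian, and the critical dimension for lattices is two (Barooah and Hespanha, 2007; see also Jochmans and Weidner, 2019). Proposition 2.6(a) recovers this behavior for overlapping nodes. Without overlap the measurement graph may be disconnected, and the critical dimension moves to $2+1/\beta$.

Several ideas in the proofs come from earlier work. Choosing linear weights through a modulus of continuity follows Donoho (1994). Armstrong and Kolesár (2018) apply that method to regression discontinuity, which corresponds to a single interface here. Lemma 4.2 is in the spirit of the transition-layer bounds for multi-well energies (Modica, 1987). Theorem 2.7 correlates a rough design with a rough target, an idea used by Robins et al. (2009); see Aronow and Lopatto (2026) for recent work on rough designs.

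We do not determine the least amount of unlabeled data needed, and a gap remains between (7) and Theorem 2.7. We also do not address adaptation to $\beta$, or whether a minimizer of the empirical entropy attains $R$.

## 4. Estimates for the upper bound

We call the closed dyadic cubes of side $\tau$ *tiles*. For a set $B$, let $g_B$ be the Lebesgue mean of $g$ on $B$. The information that differences carry about $g$ is measured by

$$\mathcal E(g)=\frac1k\sum_l\iint(g(x)-g(u))^2p_l(x)p_l(u)\,dx\,du=\frac2k\sum_l\operatorname{Var}_{p_l}(g).$$

### 4.1. Entropy and local quantization

A function with small $\mathcal E(g)$ is nearly constant on each node. The entropy condition limits how many different constants can occur near one tile.

**Lemma 4.1** *Assume (2), and let $g$ be bounded and measurable. There are numbers $s_1,\dots,s_k$ with the following properties.*

*(i) $\int(g-s_l)^2p_l\le3\operatorname{Var}_{p_l}(g)$.*

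*(ii) For each tile $Q$, the set $S_Q=\{s_l:C_l\cap Q\ne\emptyset\}$ has $\lesssim1$ elements.*

*(iii) For every $z\in\mathbb R$, $|s_l-z|\lesssim\tau^{-d}\int_{U_l}|g-z|$, where $U_l\supset C_l$ is the union of a tile and its neighbors.*

**Proof.** Fix an integer $J_0>4\kappa3^d$. For each node, choose a tile meeting $C_l$, and let $U_l$ be the union of that tile and all tiles touching it. Let $\nu_l$ be the law of $g$ under the uniform distribution on $U_l$. Consider its lower quantiles of orders $i/J_0$, $1\le i<J_0$. An interval containing none of them has $\nu_l$-mass at most $1/J_0$.

Let $\mu_l$ and $v_l^2$ be the mean and variance of $g$ under $p_l$. Put $A_l=\{x\in C_l:|g(x)-\mu_l|\le\sqrt2v_l\}$. The Chebyshev and Cauchy–Schwarz inequalities give

$$\frac12\le\int_{A_l}p_l\le(\kappa\tau^{-d}|A_l|)^{1/2}.$$

Hence $|A_l|/|U_l|\ge1/(4\kappa3^d)>1/J_0$. One of the quantiles therefore lies within $\sqrt2v_l$ of $\mu_l$. Call it $s_l$. Then (i) holds.

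Nodes meeting $Q$ have at most $5^d$ different sets $U_l$, so $|S_Q|\le5^dJ_0$. This is (ii). Finally, $\nu_l$ gives mass at least $1/J_0$ to each of $(-\infty,s_l]$ and $[s_l,\infty)$. Thus $|s_l-z|\le J_0|U_l|^{-1}\int_{U_l}|g-z|$, which gives (iii). ■

Combining (i) with (3), we obtain

$$\sum_Q\int_Q\operatorname{dist}(g,S_Q)^2\le\frac\kappa k\sum_l\int(g-s_l)^2p_l\le\frac{3\kappa}2\mathcal E(g). \tag{10}$$

### 4.2. A nonlinear Poincaré inequality

A smooth function that moves between finitely many values must spend some length away from all of them.

**Lemma 4.2** *Let $g\in\mathcal G$, let $I\subset\mathcal X$ be an axis-parallel segment of length $\tau$, and let $S\subset\mathbb R$ have between $1$ and $J$ elements. Then*

$$\max_Ig-\min_Ig\lesssim J^{3/2}\,\Phi\Big(\frac1\tau\int_I\operatorname{dist}(g,S)^2\Big).$$

**Proof.** Put $b=(\max_Ig-\min_Ig)/(2J+2)$ and assume $b>0$. The set $S$ cuts the interval $g(I)$ into at most $J+1$ pieces. Hence $\operatorname{dist}(g(x_0),S)\ge b$ at some $x_0\in I$.

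Choose a subsegment $I'\ni x_0$ of length $w=\min\{\tau,cb^{1/\beta}\}$. For small $c$, Lemma B.1(a) gives a polynomial $P$ of degree less than $q$ with $|g-P|\le b/6$ on $I'$. Then $H:=\max_{I'}\operatorname{dist}(P,S)\ge5b/6$.

The interval $P(I')$ is covered by $J$ intervals of length $2H$. So $P$ is within $JH$ of a constant on $I'$, and Markov's inequality for polynomials gives $|P'|\le2q^2JH/w$. It follows that $\operatorname{dist}(P,S)\ge H/2$ on a subsegment of length $w/(4q^2J)$. There $\operatorname{dist}(g,S)\ge b/4$. Therefore

$$D:=\frac1\tau\int_I\operatorname{dist}(g,S)^2\gtrsim\frac1J\min\Big\{b^2,\frac{b^{d_*}}\tau\Big\}.$$

This gives $b\lesssim\Phi(JD)\le J^{1/2}\Phi(D)$. ■

**Proposition 4.3** *Assume (2) and (3). For $g\in\mathcal G$ and every cube $B$ of side $r$ that is a union of tiles,*

$$\frac1{|B|}\int_B|g-g_B|\lesssim\frac r\tau\,\Phi\Big(\frac{\mathcal E(g)}{r^d}\Big). \tag{11}$$

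**Proof.** The left side is at most the mean of $|g(x)-g(u)|$ over $B\times B$. Change one coordinate at a time. This bounds the mean by the sum, over the $d$ directions, of the average oscillation of $g$ along a line crossing $B$ in that direction.

The tiles cut each such line into $r/\tau$ closed segments. Since $g$ is continuous, its oscillation on the line is at most the sum of its oscillations on the segments. Apply Lemma 4.2 with $S=S_Q$ to each segment in the tile $Q$. As $\Phi$ is concave, Jensen's inequality bounds the average oscillation along a line by

$$C\frac r\tau\,\Phi\Big(r^{-d}\sum_{Q\subset B}\int_Q\operatorname{dist}(g,S_Q)^2\Big).$$

Now use (10). ■

### 4.3. Bounds on wavelet coefficients

Define $\omega_\psi=\sup\{\langle g,\psi\rangle:g\in\mathcal G,\ \mathcal E(g)\le4/n\}$.

**Proposition 4.4** *Under (2) and (3), $\sum_{\psi\in\Psi_*}\omega_\psi^2\lesssim R$.*

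**Proof.** Let $g\in\mathcal G$ satisfy $\mathcal E(g)\le4/n$, and let $\psi\in\Psi_j$. We always have $\omega_\psi\le r_j^{\beta+d/2}$.

Suppose $j\le j_0$. The support of $\psi$ lies in a cube $B$ of side $\asymp r_j$ that is a union of tiles. Since $\int\psi=0$, (11) gives

$$|\langle g,\psi\rangle|\le\|\psi\|_\infty\int_B|g-g_B|\lesssim r_j^{d/2}\,\frac{r_j}\tau\,\Phi\Big(\frac1{nr_j^d}\Big).$$

Hence $\sum_{\psi\in\Psi_j}\omega_\psi^2\lesssim a_j^2$.

Suppose $j>j_0$. Assign $\psi$ to one tile $T$ meeting its support. For each $T$, choose a cube $T^+$ of side $\asymp\tau$ that is a union of tiles. Take it large enough to contain $U_l$ whenever $C_l$ meets the support of a wavelet assigned to $T$. Since $\sum_lp_l/(k\bar p)=1$, for every $z\in\mathbb R$ we have

$$\langle g,\psi\rangle=\frac1k\sum_l\int(g-s_l)\frac{\psi}{\bar p}\,p_l+\frac1k\sum_l(s_l-z)\Big\langle\psi,\frac{p_l}{\bar p}\Big\rangle. \tag{12}$$

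By Cauchy–Schwarz and Lemma 4.1(i), the first term is $\lesssim\mathcal E(g)^{1/2}(\int\psi^2/\bar p)^{1/2}\lesssim n^{-1/2}$. In the second term take $z=g_{T^+}$. Lemma 4.1(iii) and (11) then give

$$\omega_\psi\lesssim n^{-1/2}+\Phi\Big(\frac1{n\tau^d}\Big)\gamma_\psi,\qquad\gamma_\psi:=\frac1k\sum_l|\langle\psi,p_l/\bar p\rangle|.$$

Only nodes supported in $T^+$ contribute to $\gamma_\psi$. By (3) there are $\lesssim k\tau^d$ of them. The Minkowski and Bessel inequalities give

$$\Big(\sum_{\psi\text{ assigned to }T}\gamma_\psi^2\Big)^{1/2}\le\frac1k\sum_{l:\,C_l\subset T^+}\|p_l/\bar p\|\lesssim\tau^{d/2}.$$

There are $\tau^{-d}$ tiles, so $\sum\gamma_\psi^2\lesssim1$ over all levels $j>j_0$ together. Using also $\omega_\psi\le r_j^{\beta+d/2}$, we conclude that

$$\sum_{j>j_0}\sum_{\psi\in\Psi_j}\omega_\psi^2\lesssim\sum_{j>j_0}a_j^2+\min\Big\{\tau^{2\beta},\Phi\Big(\frac1{n\tau^d}\Big)^2\Big\}=\sum_{j\ge j_0}a_j^2.\qquad■$$

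### 4.4. Proof of the learning rates

The next proposition makes no assumption on the densities.

**Proposition 4.5** *Assume (1) and (4). Suppose $R'\ge1/n$ satisfies $\sum_{\psi\in\Psi_*}\omega_\psi^2\lesssim R'$, and (7) holds with $R'$ in place of $R$ and $C_1$ large enough. Then $\mathbb E\|\bar g-g^*\|^2\lesssim R'$.*

**Proof.** Let $\mathcal G_*=\mathcal G\cap\operatorname{span}\Psi_*$. The first term of $\mathcal J_\psi(\alpha)$ equals $\max_{g\in\mathcal G_*}|\langle g,\psi\rangle-\langle\alpha,\Delta g\rangle_N|^2$.

*Step 1: the risk of one coefficient.* Permuting the pairs permutes the entries of $\alpha^\psi$ in the same way, because the minimizer is unique. The pairs within a node are i.i.d. We may therefore suppose that the inputs are drawn first, and that each node then labels a uniformly random set of $m$ of its $M$ pairs.

Given the inputs, $\langle\bar g,\psi\rangle$ has mean $\langle\alpha^\psi,\Delta g^*\rangle_N$, since the offsets cancel. Sampling without replacement does not increase the variance of a sum, so the conditional variance is at most $(4\|g^*\|_\infty^2+2\sigma^2)\|\alpha^\psi\|_N^2/n$. Here $\|g^*\|_\infty\lesssim1$. The part of $g^*$ above level $j_*$ has supremum norm $\lesssim n^{-1/2}$, and adds $\lesssim\|\alpha^\psi\|_N/\sqrt n$ to the bias. Thus

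$$\mathbb E\|\bar g-g^*\|^2\lesssim\frac1n+\mathbb E\sum_{\psi\in\Psi_*}\min_\alpha\mathcal J_\psi(\alpha). \tag{13}$$

*Step 2: duality.* Put $\hat\omega_\psi=\max\{\langle g,\psi\rangle:g\in\mathcal G_*,\ \|\Delta g\|_N^2\le1/n\}$. By scaling, every $g\in\mathcal G_*$ satisfies $\langle g,\psi\rangle\le\hat\omega_\psi(1+\sqrt n\|\Delta g\|_N)$. Equivalently,

$$\max_{g\in\mathcal G_*}\ \min_{\|\alpha\|_N\le\sqrt n\,\hat\omega_\psi}\big(\langle g,\psi\rangle-\langle\alpha,\Delta g\rangle_N\big)\le\hat\omega_\psi.$$

Both sets are compact, convex and finite-dimensional, so the minimax theorem lets us exchange the maximum and the minimum. Since $\mathcal G_*$ is symmetric, we obtain $\min\mathcal J_\psi\le2\hat\omega_\psi^2$.

*Step 3: from the sample to the population.* Let $g_j$ be the projection of $g$ onto $\operatorname{span}\Psi_j$. If $g\in\mathcal G_*$ and $\mathcal E(g)\le4/n$, then $\|g_j\|\le t_j:=C\min\{r_j^\beta,\sqrt{R'}\}$. Define

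$$\Lambda=\sum_{j\le j_*}t_jr_j^{-d/2},\qquad |g|_*^2=\frac1\Lambda\sum_{j\le j_*}\frac{r_j^{-d/2}}{t_j}\|g_j\|^2.$$

Such a function has $|g|_*\le1$. Moreover, Cauchy–Schwarz gives $\|g\|_\infty\lesssim\sum_jr_j^{-d/2}\|g_j\|\le\Lambda|g|_*$ on all of $\operatorname{span}\Psi_*$.

Summing geometric series gives $\Lambda^2\lesssim(R')^{1-d/(2\beta)}$ if $\beta>d/2$. Otherwise it gives $\Lambda^2\lesssim n^{d/(2\beta)-1}\log^2n$. Also $n\Lambda^2\gtrsim1$. By (7), $N/(n\Lambda^2)$ exceeds a large multiple of $\log n$.

On $\operatorname{span}\Psi_*$, consider the independent quadratic forms $N^{-1}[(\Delta_eg)^2+|g|_*^2/n]$. Their expectations add up to the positive definite form $\mathcal E(g)+|g|_*^2/n$. Each is at most $Cn\Lambda^2/N$ times that form, and the dimension is $\lesssim n^{d/(2\beta)}$. By Lemma A.1, with probability at least $1-1/n$,

$$\mathcal E(g)\le2\|\Delta g\|_N^2+|g|_*^2/n\qquad\text{for all }g\in\operatorname{span}\Psi_*. \tag{14}$$

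On this event, $g\in\mathcal G_*$ and $\|\Delta g\|_N^2\le1/n$ imply $\mathcal E(g)<4/n$. Otherwise we could scale $g$ down until $\mathcal E(g)=4/n$, and (14) would give $4/n\le3/n$. Hence $\hat\omega_\psi\le\omega_\psi$ for every $\psi$.

Off this event we use $\sum_\psi\mathcal J_\psi(0)\lesssim1$. Substituting both bounds in (13) finishes the proof. ■

**Proof of Theorem 2.2.** Combine Propositions 4.4 and 4.5. ■

**Proof of Corollary 2.4.** By Theorems 2.2 and 2.3, it suffices to evaluate $R$. The levels $j>j_0$ contribute $\asymp\tau_n^{2\beta}$. Since $d_*/2=1+1/(2\beta)$,

$$t^{1/2}\le(\tau t)^{1/d_*}\quad\Longleftrightarrow\quad t\le\tau^{2\beta}. \tag{15}$$

For $j\le j_0$ we have $1/(nr_j^d)\le\tau^{2\beta}$. Thus $a_j\asymp\min\{r_j^\beta,u_j\}$, where

$$u_j=u_0\,r_j^{1-d/d_*},\qquad u_0=\tau^{-1}(\tau/n)^{1/d_*},\qquad u_{j_0}=\tau_n^\beta(\tau_n/\tau)^{(d-1)/d_*}\le\tau_n^\beta.$$

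If $d>d_*$, the sum of the $u_j^2$ is $\lesssim u_{j_0}^2\le\tau_n^{2\beta}$, and $u_0\le\tau_n^\beta$. If $d<d_*$, the levels $j\le j_0$ contribute $\asymp\min\{1,u_0^2\}$. If $d=d_*$, then $u_j=u_0\le r_j^\beta$ for all $j\le j_0$, and they contribute $\asymp(j_0+1)u_0^2$. Each case gives (8). ■

**Proof of Corollary 2.5.** Suppose $\tau/\tau_n\to0$ along a subsequence. For any fixed $K\ge1$, a level with $r_j\in[K\tau_n,2K\tau_n]$ eventually has $a_j=r_j^\beta$. Hence $R/\tau_n^{2\beta}\to\infty$, and $\tau/\tau_n$ must stay bounded away from zero.

Doubling $\tau$ changes (6) by at most a constant factor, so we may assume $\tau\ge\tau_n$. The three thresholds now follow by solving $Lu_0^2=O(\tau_n^{2\beta})$. ■

**Proof of Proposition 2.6.** (a) The lower bound is Step 1 in the proof of Theorem 2.3 below. For the upper bound, divide the cube $B$ of Proposition 4.3 into cells of side $\tau/4$. Let $v(A,A')$ be the mean of $|g(x)-g(u)|$ over a product $A\times A'$ of cells. By (9), the mean of $v^2$ over equal or adjacent cells is $\lesssim\mathcal E(g)/r^d$.

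The function $v$ satisfies the triangle inequality. Joining cells one coordinate at a time gives (11) with $t^{1/2}$ in place of $\Phi(t)$. The proofs of Propositions 4.4 and 4.5 then give the bound $R^\circ$. For $\tau\asymp\tau_n$, the terms of $R^\circ$ with $j\le j_0$ are $\asymp\tau_n^{2\beta}(r_j/\tau)^{\min\{2\beta,\,2-d\}}$. Their sum is $O(\tau_n^{2\beta})$ exactly when $d>2$.

(b) Write $\lambda=1+\log n$. Apply Lemma 4.1 separately to the nodes of each width. There are $\lesssim\lambda$ widths, so $|S_Q|\lesssim\lambda$ for each tile of side $\tau$. Inequality (10) is unchanged, and (11) gains a factor $\lambda^{3/2}$.

Let $g\in\mathcal G$ with $\mathcal E(g)\le4/n$. Sum (11) over a tile and its dyadic ancestors, and use $\int g=0$. The mean of $|g|$ on every tile is then $\lesssim V:=\lambda^{5/2}(\tau_n^\beta+u_0)$. Lemma 4.1(iii) gives $|s_l|\lesssim V$. Hence (12) with $z=0$ gives $\omega_\psi\lesssim n^{-1/2}+Vr_j^{d/2}$ for $\psi\in\Psi_j$.

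Together with $\omega_\psi\le r_j^{\beta+d/2}$, this yields $\sum_{\Psi_*}\omega_\psi^2\lesssim\min\{1,\tau_n^{2\beta}+\lambda V^2\}\lesssim\lambda^6R$. Apply Proposition 4.5. ■

## 5. Estimates for the lower bounds

In the *tile design*, the nodes are divided as evenly as possible among the tiles, and each has the uniform density on its tile. Since $k\tau^d\ge1$, we have $1/2\le\bar p\le2$. Thus (2) and (3) hold.

### 5.1. Smooth staircases

We use a form of Assouad's argument.

**Lemma 5.1** *Fix the densities, and let the noise be $N(0,\sigma^2)$. Let $f_1,\dots,f_T$ satisfy $\mathcal E(f_i)\lesssim1/n$. Suppose that $c\sum_i\pm(f_i-\int f_i)\in\mathcal G$ for all choices of signs. Then, for any orthonormal mean-zero functions $e_1,\dots,e_T$, the minimax risk is $\gtrsim\sum_i\langle f_i,e_i\rangle^2$.*

**Proof.** Draw the signs independently and uniformly, let $g$ be the resulting function, and set $b_l=-\int gp_l$. The inputs have the same law in all these models. The Kullback–Leibler divergence between two of them is

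$$\frac{2m}{2\sigma^2}\sum_l\operatorname{Var}_{p_l}(g-g')=\frac{n\,\mathcal E(g-g')}{2\sigma^2}.$$

Condition on all signs except the $i$th. The two remaining models have bounded divergence, and their values of $\langle g,e_i\rangle$ differ by $2c|\langle f_i,e_i\rangle|$. Two laws with divergence $K$ have testing errors summing to at least $e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6). Hence $\mathbb E\langle\hat g-g,e_i\rangle^2\gtrsim\langle f_i,e_i\rangle^2$ for every estimator. Sum over $i$ and use Bessel's inequality. ■

**Proof of Theorem 2.3.** For a dyadic cube $B=x_B+[0,r_j]^d$, let $e_B$ be the Haar function equal to $-r_j^{-d/2}$ and $r_j^{-d/2}$ on the lower and upper halves of $B$ in the first coordinate. These functions are orthonormal. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $c_\varphi:=\langle\varphi,e_{\mathcal X}\rangle>0$, and put $\varphi_B(x)=\varphi((x-x_B)/r_j)$.

*Step 1: smooth bumps.* Consider any design satisfying (2) and (3). We have $R^\circ=\sum_j(a_j^\circ)^2$, where

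$$a_j^\circ=\min\big\{r_j^\beta,\ \max\{1,r_j/\tau\}(nr_j^d)^{-1/2}\big\}.$$

Take $f_B=a_j^\circ\varphi_B$. If $r_j<\tau$, then $\mathcal E(f_B)\le2\int f_B^2\bar p\lesssim(a_j^\circ)^2r_j^d$. If $r_j\ge\tau$, a fraction $\lesssim r_j^d$ of the nodes meet $B$, and on each the variance of $f_B$ is $\lesssim(a_j^\circ\tau/r_j)^2$. In both cases $\mathcal E(f_B)\lesssim1/n$.

Lemma B.1(b) verifies the membership condition of Lemma 5.1 for any finite set of levels. Since $\langle f_B,e_B\rangle=c_\varphi a_j^\circ r_j^{d/2}$, the risk is $\gtrsim R^\circ$. Note that $R^\circ\gtrsim\tau_n^{2\beta}$.

*Step 2: staircases.* Now use the tile design. For $j\le j_0$, put

$$w_j=\Big(\frac\tau{nr_j^d}\Big)^{\frac1{2\beta+1}},\qquad a_j'=\min\Big\{r_j^\beta,\ \frac{r_j}\tau w_j^\beta\Big\}.$$

Let $K$ be a large fixed power of two, and let $\mathcal I$ be the set of levels with $r_j\ge K\tau$ and $w_j\le\tau$.

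Choose a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\in\mathcal I$, define the smooth function

$$\eta_j(i\tau+t)=i\tau+\tau\chi(t/w_j),\qquad i\in\mathbb Z,\quad 0\le t\le\tau.$$

Applied coordinatewise, $\eta_j$ maps each tile into itself. It is constant on each tile outside a fraction at most $dw_j/\tau$ of its volume. For $B$ of level $j$, set $f_B=a_j'\,\varphi_B\circ\eta_j$. This function is supported in $B$.

On each tile, $f_B$ has oscillation $\lesssim a_j'\tau/r_j\le w_j^\beta$. Therefore

$$\mathcal E(f_B)\lesssim r_j^d\,w_j^{2\beta}\,\frac{w_j}\tau=\frac1n.$$

The derivative of $\eta_j$ of order $i\ge1$ is $\lesssim\tau w_j^{-i}$. By the chain rule and $w_j\le\tau\le r_j$,

$$\|\partial^\gamma(f_B-a_j'\varphi_B)\|_\infty\lesssim\frac{a_j'\tau}{r_j}\,w_j^{-|\gamma|}\le w_j^{\beta-|\gamma|},\qquad0\le|\gamma|\le q. \tag{16}$$

Both $(r_j)$ and $(w_j)$ are geometric sequences. Apply Lemma B.1(b) to the signed sums of the bumps $a_j'\varphi_B$ at scales $r_j$, and to those of the remainders at scales $w_j$. By convexity of $\mathcal G$, the membership condition of Lemma 5.1 holds.

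By (16), $\langle f_B,e_B\rangle\ge a_j'r_j^{d/2}(c_\varphi-C/K)$. For large $K$, the risk is therefore $\gtrsim\sum_{j\in\mathcal I}(a_j')^2$.

*Step 3: the remaining levels.* We have $a_j=a_j^\circ$ for $j>j_0$ and $a_j\le a_j^\circ+a_j'$ for $j\le j_0$. If $w_j>\tau$, then $a_j'\le a_j^\circ$ by (15).

This leaves the boundedly many levels with $\tau\le r_j<K\tau$. If $K\tau\le1$, their values $a_j'$ are at most a constant times the value at scale $K\tau$, which has been covered. If $K\tau>1$, they are $\lesssim n^{-\beta/(2\beta+1)}\le\tau_n^\beta$. Hence $R\lesssim R^\circ+\sum_{j\in\mathcal I}(a_j')^2$, which proves the theorem. ■

### 5.2. Proof of the lower bound with limited unlabeled data

The idea is to let each node prefer inputs at which a fine oscillation of the target cancels its linear trend. This preference cannot be detected until two inputs fall close together.

**Proof of Theorem 2.7.** Let $w=c_0N^{-2/d}$ with $c_0$ small, and put $\theta=N^2w^d=c_0^d$. Choose $\phi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)^2=1$. With independent standard normal variables $\zeta_{i,z}$, define

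$$G_i(x)=\sum_z\zeta_{i,z}\,\phi(x/w-z),\qquad\xi=G_1G_2+G_3G_4.$$

Only $\lesssim w^{-d}$ indices $z$ matter on $\mathcal X$. Each $\xi(x)$ has characteristic function $(1+s^2)^{-1}$, and hence the Laplace density $e^{-|s|}/2$. Values of $\xi$ at points with mutual sup-distances at least $2w$ are independent.

*The alternatives.* Put $\delta=c_1\min\{\tau,w^\beta/\log(1/w)\}$. Let $g_\xi$ be $\delta(\xi(x)+x_1/(10\tau))$ minus its mean.

With probability at least $0.99$, all relevant $\zeta_{i,z}^2$ are $\lesssim\log(1/w)$. On that event Lemma B.1(b) gives $g_\xi\in\mathcal G$, if $c_1$ is small. The variable $\langle\xi,x_1-\frac12\rangle$ is symmetric, so $\langle g_\xi,x_1-\frac12\rangle\ge\delta/(120\tau)$ with probability at least $1/2$. Therefore

$$\Pr\{g_\xi\in\mathcal G\ \text{ and }\ \|g_\xi\|\ge\delta/(120\tau)\}\ge0.49. \tag{17}$$

Assign nodes to tiles as in the tile design. For $x$ in a tile $Q$ with lower corner $x_Q$, put

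$$t(x)=\frac{x_1-x_{Q,1}}{10\tau},\qquad v(x)=e^{|\xi(x)|-|\xi(x)+t(x)|},\qquad Z_Q=\tau^{-d}\int_Qv.$$

Give the nodes in $Q$ the density $v\mathbf 1_Q/(\tau^dZ_Q)$. Since $e^{-0.1}\le v\le e^{0.1}$, conditions (2) and (3) hold. Choose the offsets so that the labels are $\delta(\xi(x)+t(x))+\epsilon$, with $\epsilon\sim N(0,\sigma^2/2)$. Let $P_\xi$ be the law of the data.

*The null model.* Let $P_0$ have $g^*=0$, the tile design and zero offsets. Its noise is $\delta\xi_0+\epsilon$, with a fresh Laplace variable $\xi_0$ for each label. The noise variance is at most $\sigma^2$ for small $c_1$.

*Comparison of the laws.* For fixed $x$ and bounded $F$, a change of variables gives

$$\mathbb E\big[v(x)F(\xi(x)+t(x))\big]=\mathbb EF(\xi_0). \tag{18}$$

Let $n_Q\le4N\tau^d$ be the number of inputs held by the nodes in $Q$, and put $T=\prod_QZ_Q^{n_Q}$. Multiplying $P_\xi$ by $T$ removes the normalizing constants from its density.

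Let $\Omega$ be the event that all $2N$ inputs have mutual sup-distances at least $2w$. By independence and (18), the measure $\mathbb E[TP_\xi]$ agrees with $P_0$ on $\Omega$. A union bound gives $P_0(\Omega^c)\le C\theta$. In particular, $\mathbb ET\ge1-C\theta$.

Next, $T\le e^W$ with $W=\sum_Qn_Q(Z_Q-1)$, and $\mathbb EW=0$ by (18). Changing the four Gaussian variables at one index $z$ changes $W$ by at most $CNw^d$. Lemma A.2 gives $\mathbb ET^2\le e^{C\theta}$. Hence $\mathbb E(T-1)^2\le C\theta$. For every event $A$ it follows that

$$\mathbb EP_\xi(A)\ge P_0(A\cap\Omega)-\mathbb E|T-1|\ge P_0(A)-0.1,$$

once $c_0$ is small.

Take $A=\{\|\hat g\|<\delta/(240\tau)\}$. If $P_0(A)\le0.9$, the risk under $P_0$ is $\gtrsim\delta^2/\tau^2$. Otherwise $A$ and the event in (17) occur together with probability at least $0.29$. Some admissible $P_\xi$ then has risk $\gtrsim\delta^2/\tau^2$. Substituting the value of $\delta$ completes the proof. ■

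## Appendix A. Concentration inequalities

**Lemma A.1** (Tropp, 2012, Theorem 1.1) *Let $A_i$ be independent positive semidefinite $D\times D$ matrices with $A_i\preceq bI$ and $\sum_i\mathbb EA_i=I$. Then*

$$\Pr\Big\{\lambda_{\min}\Big(\sum_iA_i\Big)\le\frac12\Big\}\le De^{-1/(8b)}.$$

**Lemma A.2** (McDiarmid, 1989) *Let $W$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed. Then, for every real $s$,*

$$\mathbb Ee^{s(W-\mathbb EW)}\le\exp\Big(\frac{s^2}8\sum_ic_i^2\Big).$$

## Appendix B. A technical lemma

The following facts about $\mathcal G$ are standard.

**Lemma B.1** *(a) Every $g\in\mathcal G$ is continuous. On each axis-parallel segment of length $w$, it is within $Cw^\beta$ of a polynomial of degree less than $q$.*

*(b) Let $w_i\in(0,1]$ be finitely many distinct terms of a geometric sequence. Suppose $\|\partial^\gamma F_i\|_\infty\lesssim w_i^{\beta-|\gamma|}$ for $|\gamma|\le q$. Then $F=\sum_iF_i$ satisfies $c(F-\int F)\in\mathcal G$, where $c$ also depends on the ratio of the sequence.*

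**Proof.** (a) The wavelet levels satisfy $\|\partial^\gamma g_j\|_\infty\lesssim r_j^{\beta-|\gamma|}$ for $|\gamma|\le q$, so their series converges uniformly. Replace the levels with $r_j\ge w$ by their Taylor polynomials and discard the others. The error is

$$\lesssim w^q\sum_{r_j\ge w}r_j^{\beta-q}+\sum_{r_j<w}r_j^\beta\lesssim w^\beta.$$

(b) For $\psi\in\Psi_j$, the size bounds and vanishing moments give

$$|\langle F_i,\psi\rangle|\lesssim r_j^{d/2}\,w_i^\beta\min\{1,(r_j/w_i)^q\}.$$

For $j=0$ the minimum equals $1$, so no vanishing moments are needed. Since $q>\beta$, the sum over $i$ is $\lesssim r_j^{\beta+d/2}$. ■
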